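# JOINING IN A STREAM: HOW FAST DECENTRALIZED SGD CAN ADMIT WARM-STARTED CLIENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In decentralized SGD, one client joining mid-run adds only a transient to the stationarity bound, and starting it at its neighbors' average keeps that transient small. We determine how far this extends to a stream of arrivals. Losses are smooth, bounded and possibly non-convex, and the step size is a constant below the usual cap. Every round uses a lazy symmetric mixing matrix with spectral gap at least $p$. Arrivals are at least $K$ rounds apart, and each newcomer averages at least $d$ neighbors.

The worst case has three regimes. If $pKd\ge 8$, the joins add a transient polynomial in $1/p$. If $K=1$ and $pd\le 1/64$, their cost can be *persistent*. For every admissible step size there is then a noiseless scalar instance, with heterogeneity tending to zero, whose average squared gradient stays forever within a constant factor of the largest possible value. If $K\ge2$, the cost is always transient, but its worst-case duration is

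$$\exp\Big(\Theta\big(\min\{(pK)^{-1/2},\,(pKd)^{-1}\}\big)\Big),$$

up to factors polynomial in $1/p$ and in the logarithm of the network size. The upper bound rests on a Harnack inequality for a single round of gossip. Finally, with exact gradients, one arrival per round and a horizon-tuned step size, starting newcomers at the *untrained* model converges where neighbor averaging fails.

## 1 INTRODUCTION

In decentralized federated learning, clients alternate local gradient steps with averaging over a graph (Lian et al., 2017; Koloskova et al., 2020). Anonymous (2027), henceforth [JL], analyzes the arrival of one client during such a run. The arrival adds only terms that decay with the horizon. The geometric one among them, the *join shock*, falls to the scale of the existing disagreement if the newcomer starts at the average of its neighbors. We call this a *warm join*.

A deployed network admits many clients. [JL] runs experiments with staggered arrivals but leaves the composition of its bound over several joins unanalyzed (its Appendix D.3). One might expect composition to be harmless. Each newcomer has weight $1/n$, starts inside the convex hull of the current models, and enters a graph that contracts disagreement in every round.

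That expectation is false. Disagreement can be concentrated on a few clients, and a warm join duplicates it. If each newcomer meets the most recent arrivals, their model is copied forward faster than the rest of the network can correct it. This group drifts to distance of order $\eta t$, where $\eta$ is the step size. The network has size of order $t$, so each arrival moves the average by order $\eta$, as much as a gradient step. Neither growth of the network nor a smaller step size reduces this ratio.

Our contributions, under the assumptions of Section 3, are the following.

1. We construct streams of warm joins whose cost is persistent at one arrival per round, and exponentially long at slower rates (Theorem 2).
2. We prove an upper bound with the same exponent, up to a constant, for all $p$, $d$ and $K\ge2$ (Theorem 3). The exponential factor appears once the arrival rate exceeds order $pd$, whatever the network size.
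3. We show that in the noiseless persistent regime a cold start, with a suitable step size, converges (Proposition 6).

## 2 PROBLEM FORMULATION

### 2.1 Decentralized SGD with a stream of joins

At round $0$ there are $n_0\ge d$ clients, all holding the model $0$. At the start of certain later rounds, at least $K$ apart, one client arrives. Here $K$ and $d$ are positive integers. In a warm join the newcomer takes the uniform average of the models of at least $d$ distinct incumbents. The $n_t$ active clients then perform

$$\theta_i^{t+1}=\sum_j W^t_{ij}\big(\theta_j^t-\eta g_j^t\big), \tag{1}$$

where $g_j^t$ is a stochastic gradient of $f_j$ at $\theta_j^t$. Arrival times, neighbor sets and matrices are fixed in advance.

Let $f^t$ be the mean of the active losses, $\bar\theta^t$ the mean model, and $\Omega^t=n_t^{-1}\sum_i\|\theta_i^t-\bar\theta^t\|^2$. A superscript $t-$ marks a value just before the possible arrival of round $t$. Let $D_t$ be the newcomer's distance from $\bar\theta^{t-}$, with $D_t=0$ if nobody arrives.

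### 2.2 The convergence criterion

We measure

$$\mathcal M_T=\frac1T\sum_{t<T}\mathbb E\|\nabla f^t(\bar\theta^t)\|^2 .$$

As in [JL], a term is *transient* if it vanishes as $T\to\infty$ at fixed $\eta$, and *persistent* otherwise. The letters $c,C$ denote positive absolute constants that may change between occurrences. Throughout,

$$q=\frac1{pK},\qquad \ell=\min\Big\{\sqrt q,\ \frac qd\Big\}.$$

## 3 CONVERGENCE ANALYSIS

We use five assumptions.

- **(A1)** Each $f_i$ is $L$-smooth.
- **(A2)** Each $f_i$ takes values in $[0,\Delta]$. With (A1), this gives $\|\nabla f_i\|^2\le2L\Delta$.
- **(A3)** Given the past, the stochastic gradients of a round are unbiased and independent, with variance at most $\sigma^2$.
- **(A4)** Heterogeneity is measured by $\zeta_t^2=\sup_\theta n_t^{-1}\sum_i\|\nabla f_i(\theta)-\nabla f^t(\theta)\|^2$, which is at most $2L\Delta$.
- **(A5)** Each $W^t$ is symmetric, stochastic and lazy ($W^t_{ii}\ge\frac12$), with $\|W^t-J\|_2\le1-p$ for the averaging matrix $J$.

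Boundedness and laziness go beyond the assumptions of [JL]. They strengthen our lower bound and restrict our upper bounds.

### 3.1 Composing the join events

For $\eta\le p/(7L)$ we use three facts about a single round. They follow directly from Theorem 1, Lemma 13, and Step 5 of the proof of Lemma 14 in [JL]:

$$\|\bar\theta^t-\bar\theta^{t-}\|=\frac{D_t}{n_t},\qquad n_t\Omega^t\le n_{t-1}\Omega^{t-}+D_t^2, \tag{2}$$

$$\mathbb Ef^t(\bar\theta^{(t+1)-})\le\mathbb Ef^t(\bar\theta^t)-\frac\eta4\mathbb E\|\nabla f^t(\bar\theta^t)\|^2+\eta L^2\mathbb E\Omega^t+\frac{L\eta^2\sigma^2}{2n_t}, \tag{3}$$

$$\mathbb E\Omega^{(t+1)-}\le\Big(1-\frac p4\Big)\mathbb E\Omega^t+\frac{6\eta^2(\sigma^2+\zeta_t^2)}p. \tag{4}$$

Our benchmark consists of the accumulated changes of objective and the two floors of [JL]:

$$\mathcal B_T=\frac{\Delta(1+\log(n_T/n_0))}{\eta T}+\frac1T\sum_{t<T}\Big[\frac{L\eta\sigma^2}{n_t}+\frac{\eta^2L^2(\sigma^2+\zeta_t^2)}{p^2}\Big].$$

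**Lemma 1 (Composition).** *Under (A1)–(A5), for $\eta\le p/(7L)$ and any initialization of the newcomers,*

$$\mathcal M_T\le 8\mathcal B_T+\frac1T\sum_{t<T}\Big[8L^2\mathbb E\Omega^t+\frac{24\,\mathbb ED_t^2}{\eta^2n_t^2}\Big]\le C\mathcal B_T+\frac CT\sum_{t<T}\frac{\mathbb ED_t^2}{\eta^2n_t}. \tag{5}$$

*Proof.* At an arrival, $f^t\le f^{t-1}+\Delta/n_t$. Smoothness at $\bar\theta^t$, (2) and Young's inequality give

$$f^t(\bar\theta^t)\le f^{t-1}(\bar\theta^{t-})+\frac\Delta{n_t}+\frac\eta8\|\nabla f^t(\bar\theta^t)\|^2+\frac{3D_t^2}{\eta n_t^2}.$$

The sum of $1/n_t$ over arrivals is at most $\log(n_T/n_0)$. Telescoping with (3) proves the first inequality. By (2) and (4),

$$\sum_{t<T}\mathbb E\Omega^t\le\frac4p\sum_{t<T}\Big[\frac{\mathbb ED_t^2}{n_t}+\frac{6\eta^2(\sigma^2+\zeta_t^2)}p\Big].$$

Since $L^2/p\le\eta^{-2}$, the second follows. □

Newcomers that start at the exact network average therefore achieve $\mathcal M_T\le C\mathcal B_T$. The question is what the local average adds.

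### 3.2 Limits on warm initialization

**Theorem 2 (Warm joins can sustain their own shock).** *Let $pKd\le1/64$, $0<\eta\le p/(7L)$ and $n_0\ge d+\ell+1$. Put $T_0=Kn_0+1/(\eta L)$. There is a one-dimensional instance satisfying (A1)–(A5) with $\sigma=0$, in which a client with exactly $d$ neighbors makes a warm join every $K$ rounds, such that*

$$\mathcal M_T\ge cL\Delta\qquad\text{and}\qquad\mathcal B_T\le CL\Delta\,\frac{T_0\log T}T$$

*whenever $CT_0\le T\le T_*$. Here $T_*=\infty$ if $K=1$, and $T_*=c\,p^{-1}e^{c\ell}$ if $K\ge2$.*

The proof is in Appendix A. Every sequence of models has $\mathcal M_T\le2L\Delta$, so this is the worst possible order. For $K=1$ it persists although the whole benchmark, floors included, tends to zero.

Up to round $T_*$, all neighbors of each newcomer hold the same model when it arrives. The theorem therefore applies to every initialization rule that adopts the common model of unanimous neighbors, including medians and trimmed means.

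### 3.3 The matching stationarity bound

**Theorem 3 (Stationarity under a stream of warm joins).** *Assume (A1)–(A5), warm joins and $\eta\le p/(7L)$. If $K\ge2$ or $pKd\ge8$, then for all $T\ge1$,*

$$\mathcal M_T\le C\mathcal B_T+Ce^{C\ell}\,\frac{(L\Delta+\sigma^2)\log^3(2n_T)}{p^2\,T}.$$

To compare the theorems, take $\sigma=0$, $\eta=p/(7L)$ and the smallest permitted $n_0$, so that $T_0=O(1/p)$. An excess of order $L\Delta$ over the benchmark then has the following worst-case duration, ignoring logarithmic factors.

| Regime | Duration in rounds |
|---|---|
| $pKd\ge8$ | at most $Cp^{-2}$ |
| $K\ge2$ and $\ell\ge C$ | between $cp^{-1}e^{c\ell}$ and $Cp^{-2}e^{C\ell}$ |
| $K=1$ and $pd\le1/64$ | infinite |

The usual variance argument gives only the first row. A warm join can multiply the total squared disagreement by almost $1+1/d$, and $K$ rounds of mixing need not undo this when $pKd$ is small. We control the range of the models instead.

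**Proposition 4 (Forgetting under warm joins).** *Assume (A5), $K\ge2$ and $pKd\le8$. Let a real vector $u$ with $n\ge d$ entries evolve, from any round, by mixing and warm joins alone. After $\lceil C\log(2n)/p\rceil$ rounds, $\max u-\min u$ is at most $1-e^{-C(1+\ell)}$ times its initial value.*

The proof tracks the logarithms of the entries. An arrival that copies a very small value lowers their sum. The next lemma shows that two rounds of mixing can repay this loss, on any admissible graph.

**Lemma 5 (One-round Harnack inequality).** *Let $W$ satisfy (A5), let $v\in(0,\infty)^n$, and put $\Gamma=\sum_i\log((Wv)_i/v_i)$. Write $v_{(k)}$ and $v^{(k)}$ for the $k$-th smallest and $k$-th largest entries. Then $\Gamma\ge0$, and for $1\le k\le n$,*

$$\log\frac{v^{(k)}}{v_{(k)}}\le\frac32\,\Gamma+C\min\Big\{\Big(\frac\Gamma p\Big)^{1/3},\Big(\frac\Gamma{pk}\Big)^{1/2}\Big\}.$$

The coefficient $3/2$ is below $2$, which is why $K=2$ suffices. The two branches of the minimum produce the two branches of $\ell$. Appendix B proves all three statements.

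## 4 ADMISSION AND INITIALIZATION RULES

### 4.1 Limiting the arrival rate

Spacing arrivals $\lceil8/(pd)\rceil$ rounds apart removes the exponential factor from Theorem 3. This spacing has the right order. When $pKd\le1$ we have $\ell\ge(pKd)^{-1/2}$, so the exponent in Theorem 2 diverges as $pKd\to0$.

### 4.2 Starting cold

A newcomer can also ignore its neighbors and start at the original model. Each such join may be a large shock, but it copies no disagreement.

**Proposition 6 (Cold joins converge).** *Assume (A1)–(A5) with $\sigma=0$. Let one client arrive in every round $t\ge1$ and start at $0$. If $\eta L\le cp/\log(2n_T)$, then*

$$\mathcal M_T\le C\Big[\frac{\Delta\log(2n_T)}{\eta T}+\frac{\eta^2L^3\Delta}{p^2}\Big].$$

The proof is in Appendix C. Fix $p,d,n_0$ as in Theorem 2 with $K=1$, and take $\eta=T^{-1/3}/L$ for large $T$. On the instance of that theorem, warm joins give $\mathcal M_T\ge cL\Delta$. With the same losses, graphs and step size, cold joins give $\mathcal M_T=O(L\Delta\,T^{-2/3}\log T)$.

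## 5 RELATED WORK

**Late joins.** [JL] is the closest work. We take from it the model, the criterion, the warm rule and (2)–(4). Its single-join theorem is unaffected by our results, which locate the arrival rates at which it stops composing.

**Open multi-agent systems.** Hendrickx & Martin (2017) and Markou (2023) study consensus in growing populations whose newcomers bring independent random values. Our newcomers inherit their values, and that feedback causes the failure. Hendrickx & Rabbat (2020) prove stability of open decentralized gradient descent for strongly convex losses with bounded minimizers. Hsieh et al. (2021) let newcomers copy an incumbent's state in convex dual averaging. The general convergence theorem of Deplano et al. (2025) assumes that arrivals start a bounded distance from the target set. For non-convex losses, neighbor averaging does not even keep $D_t$ bounded, as Lemma 1 and Theorem 2 together show.

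**Walks on changing graphs.** Shifting a graph underneath a random walk can trap it for exponential time (Avin et al., 2008; Huang, 2016). Olshevsky & Tsitsiklis (2011) give a consensus version, a result they attribute to Cao, Spielman and Morse. We borrow this shifting idea. Those examples vary the stationary weights, and on a fixed vertex set (A5) rules them out. Here the arrivals do the shifting while (A5) holds in every round.

**Harnack inequalities.** Logarithmic potentials go back to Nash (1958) and Moser (1964), and iteration over truncation levels to De Giorgi (1957). Sorting entries and examining consecutive gaps is standard in consensus analysis (see Olshevsky & Tsitsiklis, 2011). We know of no earlier form of Lemma 5 or Proposition 4.

## 6 CONCLUSION

For bounded smooth losses and lazy mixing, warm joins compose with polynomial overhead up to an arrival rate of order $pd$. Beyond that rate the worst-case transient grows exponentially in $\ell$, and at one arrival per round it can become a floor.

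These are worst-case results for a constant step size. The hard instance depends on that step size and introduces newcomers to recent arrivals. We make no claim about random neighbors or departures. The polynomial prefactors do not match, and the range $K=1$, $1/64<pd<8$ is not decided.

## A PROOFS: THE LOWER BOUND

We prove Theorem 2 for $L=2$ and $\Delta=4$. The general case follows by replacing each $f_i(\theta)$ with $\frac\Delta4f_i(\theta\sqrt{2L/\Delta})$. This preserves the dynamics at a given $\eta L$ and multiplies squared gradients by $L\Delta/8$.

Let $m\ge0$ be the largest integer with $32(m+2)(m+d)\le q$. It exists because $q\ge64d$. We have $m\le\ell$, and maximality gives $m+3\ge\ell/64$. Also $Kd\ge1/(p\ell^2)$. It therefore suffices to prove the claim with $T_*=Kd\,2^{m+1}$ when $K\ge2$.

*Step 1, the graphs.* Clients arrive at rounds $K,2K,\dots$. Rank the active clients from newest (rank 1) to oldest, with the initial clients in a fixed order. Put $w=1/(32K)$ and use three sets of edges:

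- a clique on ranks $1,\dots,d+1$, with weights $w/d$;
- a path through ranks $d+1,\dots,d+m+1$, with weights $w$;
- a clique on the $n_c$ clients of rank at least $d+m+1$, the *core*, with weights $1/(4n_c)$.

The remaining weight goes on the diagonal, which is at least $1-2w-\frac14\ge\frac12$. Call ranks $1,\dots,d$ the *head*. A newcomer's neighbors are exactly the previous head.

Given a vector $u$, let $E_1,E_2,E_3$ be the contributions of the three edge sets to $u^\top(I-W)u$, and let $\bar u_c$ be its mean on the core. For each of the $m+d$ clients outside the core, write $u_i-\bar u_c$ as a sum of at most $m+2$ differences along the path. Cauchy–Schwarz gives

$$\sum_i(u_i-\bar u_c)^2\le(m+2)\Big[\frac{dE_1}w+(m+d)\Big(\frac{E_2}w+4E_3\Big)\Big]+4E_3\le\frac{(m+2)(m+d)}w\,u^\top(I-W)u.$$

The last coefficient is at most $1/p$. A lazy symmetric stochastic matrix is positive semidefinite, so (A5) holds.

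*Step 2, the losses.* Put $a=1/32$ and

$$f_i(\theta)=a(1+\sin\theta)+\rho(\theta-b_i),\qquad\rho(x)=\int_x^\infty\min\{1,(2-|s|)_+\}\,ds,$$

where $b_i$ is the model with which client $i$ starts. The run is deterministic and $b_i$ depends only on earlier clients, so this recursion defines a fixed instance.

Each $f_i$ is 2-smooth with values in $[0,4]$, and $f_i'\in[-1-a,a]$. Hence all models at round $t$ lie in $[-a\eta t,(1+a)\eta t]$, an interval of length at most $2\eta t$.

*Step 3, the head advances steadily.* Define $A_0=2Kd\eta$ and $A_{j+1}=(1+w)(A_j+\eta)$. Then $A_K\le e^{1/32}\cdot3Kd\eta\le2A_0$. We prove by induction that in each round $t\le T_*$, after any arrival, the following hold.

1. The head shares one model $y_0$, which has increased by an amount in $[\eta/2,2\eta]$ in every earlier round.
2. Let $y_k$ be the model of rank $d+k$, and put $\gamma_k=y_{k-1}-y_k$. Then $|\gamma_k|\le A_j2^k$ for $1\le k\le m+1$, where $j=t\bmod K$.

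Both hold at $t=0$. Suppose they hold at $t<T_*$. A client spends at most $Kd$ rounds in the head, so every head client has $0\le y_0-b_i\le2\eta Kd\le1$. All head clients thus have the same gradient $a\cos y_0-1$, and by symmetry they still agree after mixing.

After the gradient step, the gaps $\tilde\gamma_k$ satisfy $|\tilde\gamma_k|\le(A_j+\eta)2^k$. Mixing moves the head by $-(w/d)\tilde\gamma_1$, whose size is at most $4A_0w/d=\eta/4$. The net increase of $y_0$ is therefore in $[\eta/2,2\eta]$. For $k\le m$, the new gaps are

$$\gamma_1'=(1-w-w/d)\tilde\gamma_1+w\tilde\gamma_2,\qquad\gamma_k'=(1-2w)\tilde\gamma_k+w\tilde\gamma_{k-1}+w\tilde\gamma_{k+1}\quad(k\ge2).$$

Hence $|\gamma_k'|\le A_{j+1}2^k$ for $k\le m$.

If $j+1=K$, a client arrives and copies $y_0$. The gaps become $0,\gamma_1',\dots,\gamma_m'$, and $A_K\le2A_0$ restores the second claim. For $K=1$ this is the only case, so the induction continues forever.

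If $j+1<K$, only the last gap remains to be bounded. By Step 2, $|\gamma'_{m+1}|\le2\eta T_*=A_02^{m+1}$, as required.

*Step 4, the average is dragged along.* The $j$-th newcomer starts at or above $\eta Kj/2$. Mixing preserves the sum of the models, and a gradient step lowers each model by at most $a\eta$. For $t=KN\le T_*$ with $N\ge n_0$, we have $n_t\le2N$ and

$$\bar\theta^t\ge\frac{\eta KN^2/4}{2N}-a\eta t\ge\frac{\eta t}{16}.$$

For $CT_0\le T\le T_*$, the average thus travels from $0$ to at least $\eta T/32$ before round $T$. It crosses at least $c\eta T$ of the disjoint intervals $[(2j-1)\pi-1,(2j-1)\pi+1]$. On these intervals $\cos\theta\le-\frac12$. Since $\rho'\le0$, every $f^t$ has derivative at most $-a/2$ there.

A gradient step moves the average by at most $2\eta$, and an arrival by at most $2\eta t/n_t\le2\eta K$. In $r$ rounds it therefore moves at most $4\eta r+2\eta K$. As $\eta K\le1/64$, each crossing includes at least $1/(4\eta)$ rounds inside the interval. This proves $\mathcal M_T\ge c$.

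*Step 5, the benchmark.* Up to round $T_*$, the newcomers' values $b_i$ are at least $\eta K/2$ apart. At any $\theta$, at most $n_0+1+8/(\eta K)$ of the terms $\rho'(\theta-b_i)$ are nonzero. Since $n_t\ge(t+1)/K$, we get $\zeta_t^2\le CT_0/(t+1)$. Summing gives the bound on $\mathcal B_T$. □

## B PROOFS: THE UPPER BOUND

### B.1 Proof of Lemma 5

Put $x_i=\log v_i$, $\delta_i=\log((Wv)_i/v_i)$ and $\chi(s)=e^s-1-s\ge0$.

*Step 1, an identity.* For each $i$ we have $\sum_jW_{ij}e^{x_j-x_i-\delta_i}=1$. Double stochasticity then gives

$$\Gamma=\sum_{i,j}W_{ij}\,\chi(x_j-x_i-\delta_i)\ge0. \tag{6}$$

Keeping only the diagonal terms and using laziness, $\sum_i\chi(-\delta_i)\le2\Gamma$.

*Step 2, large increases.* Let $I=\{i:\delta_i\ge3\}$. For $i\notin I$ put $\omega_i=\sum_{j\in I}W_{ij}$. Symmetry and laziness give $\sum_{i\notin I}\omega_i\le|I|/2$.

Restrict $W$ to the complement of $I$ and add $\omega_i$ to each diagonal entry. The result $W'$ is doubly stochastic. Since $v_i\le2(Wv)_i$, it satisfies $(W'v)_i\le(1+2\omega_i)(Wv)_i$. Applying (6) to $W'$ yields $0\le\sum_{i\notin I}\delta_i+|I|$. Therefore

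$$\Gamma\ge\sum_{i\in I}(\delta_i-1)\ge\frac23\sum_{i\in I}\delta_i .$$

The set $U=\bigcup_{i\in I}[x_i,x_i+\delta_i]$ thus has length at most $\frac32\Gamma$.

Let $y_i$ be the length of $[\min x,x_i]\setminus U$. This is a nondecreasing function of $x_i$. We may assume $v^{(k)}>v_{(k)}$, and then

$$\log(v^{(k)}/v_{(k)})\le\tfrac32\Gamma+y^{(k)}-y_{(k)}. \tag{7}$$

*Step 3, the energy of what remains.* Let $\psi(s)=\max\{s^2,s^4\}$, and suppose $y_j>y_i$. If $i\in I$, then $y_j-y_i\le(x_j-x_i-\delta_i)_+$. If $i\notin I$, the same bound holds after adding $(\delta_i)_+\le3$.

We have $\psi(s)\le24\chi(s)$ for $s\ge0$, and $\psi(s)\le C\chi(-s)$ for $0\le s\le3$. Also $\psi(s+s')\le16(\psi(s)+\psi(s'))$. Step 1 now gives

$$\mathcal E:=\sum_{i,j:\ y_j>y_i}W_{ij}\,\psi(y_j-y_i)\le C\Gamma .$$

*Step 4, two test vectors.* By (A5), every vector $\phi$ satisfies

$$p\sum_i(\phi_i-\bar\phi)^2\le\sum_{i<j}W_{ij}(\phi_i-\phi_j)^2. \tag{8}$$

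Taking $\phi=y$ gives $\frac{pk}2(y^{(k)}-y_{(k)})^2\le\mathcal E$. With (7), this is the second branch of the minimum.

For the first branch, sort $y$ and let $N(s)$ count the consecutive gaps longer than $s>0$. Let $\phi_i$ be the number of these gaps below $y_i$. Then $\phi$ takes every value $0,\dots,N(s)$, so $\sum_i(\phi_i-\bar\phi)^2\ge N(s)^3/12$.

If $\phi_j-\phi_i=r\ge1$, then $\psi(y_j-y_i)\ge\psi(rs)\ge r^2\psi(s)$. So (8) gives $pN(s)^3/12\le\mathcal E/\psi(s)$, and

$$\max y-\min y=\int_0^\infty N(s)\,ds\le\Big(\frac{12\mathcal E}p\Big)^{1/3}\int_0^\infty\psi(s)^{-1/3}ds=6\Big(\frac{12\mathcal E}p\Big)^{1/3}.$$

Substituting in (7) completes the proof. □

### B.2 Proof of Proposition 4

If $d<\sqrt q$, replace $d$ by $1$. This weakens the hypothesis and leaves $\ell$ unchanged. We may thus assume that $d=1$ or $\ell=q/d$. Put $\Lambda=1+\ell$, so that $1/8\le q\le\Lambda^2d$.

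Here we count a round as a mixing followed by the next possible arrival. Any $r$ rounds then contain at most $\lceil r/K\rceil$ arrivals.

By an affine change of $u$, assume $\min u=0$, $\max u=1$ and $\sum_iu_i\ge n/2$. The entries stay in $[0,1]$, and neither their sum nor their minimum ever decreases. It suffices to reach $\min u\ge\varepsilon:=e^{-A\Lambda}$ for an absolute constant $A\ge1$. We choose $A$ last, and the other constants in this proof do not depend on it.

*Step 1, reducing the variance.* Mixing multiplies $V=\sum_i(u_i-\bar u)^2$ by at most $e^{-p}$. By (2), an arrival adds at most $1$. After $\lceil p^{-1}\log(1+n/q)\rceil$ rounds,

$$V\le q+\sum_{j\ge0}e^{-jpK}\le1+2q\le10q .$$

At most $n+2\le3n$ clients have arrived, so $\bar u\ge1/8$.

*Step 2, lifting all but a few entries.* Let $k=\lceil d/16\rceil$, and write $\underline v$ for the mean of the $k$ smallest entries of a vector $v$. Start now from $v=u+\varepsilon$ and use the same matrices, but give each newcomer the value $\underline v$. By induction $v\le u+\varepsilon$. The entries of $v$ stay in $[\varepsilon,2]$ and sum to at least $n/2$. Define

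$$S=\sum_i\log\frac{\bar v}{v_i}=\sum_i\chi\Big(\log\frac{v_i}{\bar v}\Big)\ge0,\qquad h=\log\frac{\bar v}{\underline v}\in[0,\log(2/\varepsilon)].$$

For $s\ge\varepsilon/2$ we have $s-1-\log s\le4\log(2/\varepsilon)(s-1)^2$. By Step 1, initially $S\le CA\Lambda q$.

An arrival does not raise $\bar v$, so it raises $S$ by at most the current $h$. Mixing lowers $S$ by exactly $\Gamma$. It does not raise $h$, because $\underline v$ is concave and symmetric in $v$, and $W$ is a convex combination of permutation matrices.

Let $k'=\lceil k/2\rceil\ge d/32$. Then $\underline v\ge v_{(k')}/2$. The entries of size at least $\bar v/2$ carry at least half the sum, so there are at least $\lceil n/8\rceil\ge k'$ of them. Hence $h\le\log4+\log(v^{(k')}/v_{(k')})$.

Suppose a mixing has $\Gamma<5h/(4K)$. Since $K\ge2$, we have $\frac32\Gamma\le\frac{15}{16}h$, and Lemma 5 gives

$$\frac h{16}\le\log4+C\min\{(qh)^{1/3},(qh/d)^{1/2}\}.$$

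This forces $h\le B\Lambda$ for an absolute constant $B$. Thus $\Gamma\ge5h/(4K)$ whenever $h>B\Lambda$.

Let $h_t$ be the value before the $t$-th mixing of this step, and suppose $h_1,\dots,h_r>B\Lambda$. Every arrival after the first is preceded by $K$ mixings with no arrival between them. As $h$ does not increase during those mixings, the arrival's cost is at most the mean of their $h_t$. Therefore

$$0\le CA\Lambda q+\log\frac2\varepsilon+\Big(\frac1K-\frac5{4K}\Big)\sum_{t\le r}h_t,$$

which gives $r\le CAqK=CA/p$.

So $h\le B\Lambda$ at some time within $CA/p$ rounds. There are then at most $4n+CAq\le CA\Lambda^2n$ entries, and

$$\mu_0:=\underline v\ge\frac{e^{-B\Lambda}}{CA\Lambda^2}.$$

At most $k-1<d/16$ entries of $v$, and hence of $z:=u+\varepsilon$, are below $\mu_0$. If $d=1$ there are none, and we skip Step 3.

*Step 3, lifting the remaining entries.* Now $\ell=q/d$. Let $\Psi(\mu)=\sum_i(1-z_i/\mu)_+^2$, which is nondecreasing in $\mu$. By Jensen's inequality, mixing does not increase $\Psi(\mu)$, and a newcomer contributes at most $\Psi(\mu)/d$.

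Divide time into epochs of $Kd$ rounds, each with at most $d$ arrivals. Let $\Psi_j$ be the value of $\Psi(\mu_j)$ at the start of epoch $j$, where

$$\beta_j=\sqrt{6\Psi_j/d},\qquad\mu_{j+1}=(1-\beta_j)\mu_j .$$

We have $\Psi_0\le d/16$. If some $\Psi_j=0$, all entries are at least $\mu_j$ and we stop.

Throughout epoch $j$, $\Psi(\mu_j)\le(1+1/d)^d\Psi_j\le3\Psi_j$. This has two consequences. Every newcomer starts at or above $\mu_{j+1}$. Also, at most $3\Psi_j/\beta_j^2=d/2$ entries lie below $\mu_{j+1}$ at any time.

The vector $\phi=(1-z/\mu_{j+1})_+$ is therefore supported on at most half the entries, so $\|J\phi\|^2\le\frac12\|\phi\|^2$. Mixing replaces $\phi$ by a nonnegative vector bounded entrywise by $W\phi$, and (A5) gives $\|W\phi\|^2\le(1-p/2)\|\phi\|^2$. Arrivals only append zeros to $\phi$. Hence

$$\Psi_{j+1}\le e^{-pKd/2}\,\Psi_j .$$

It follows that $\beta_j\le\frac23e^{-j/(4\ell)}$, and so $\mu_j\ge\mu_0\exp(-2\sum_i\beta_i)\ge\mu_0e^{-C\Lambda}$. Within $Kd+2p^{-1}\log d\le C\log(2n)/p$ rounds we reach $\Psi_j\le\frac14$. Every entry of $z$ is then at least $\mu_j/2$.

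*Step 4, choosing $A$.* In all cases, within $CA\log(2n)/p$ rounds,

$$\min u+\varepsilon\ge\frac{e^{-C\Lambda}}{CA\Lambda^2}.$$

For a large enough absolute $A$, the right side is at least $2\varepsilon$ for every $\Lambda\ge1$. □

### B.3 Proof of Theorem 3

*Case $pKd\ge8$.* Jensen's inequality gives $D_t^2\le n_t\Omega^{t-}/d$. By (2), an arrival multiplies $\Omega$ by at most $1+1/d$. Over $r$ rounds, these factors and the contraction in (4) multiply to at most

$$e^{(1+r/K)/d-pr/4}\le e^{1-pr/8}.$$

Unrolling (4) gives

$$\sum_{t<T}\mathbb E\Omega^t\le\frac{C\eta^2}{p^2}\sum_{t<T}(\sigma^2+\zeta_t^2),\qquad\mathbb ED_t^2\le\frac{Cn_t\eta^2(L\Delta+\sigma^2)}{p^2}.$$

The first inequality of (5) now proves the claim, since the sum of $1/n_t$ over arrivals is at most $\log n_T$.

*Case $K\ge2$ and $pKd<8$.* Let $P_{s,t}$ be the deterministic row-stochastic matrix that applies all mixings and joins from the mixing of round $s$ through that of round $t-1$. By (1), the stacked models at time $t-$ equal $-\eta\sum_{s<t}P_{s,t}G^s$, where $G^s$ stacks the stochastic gradients.

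At an arrival in round $t<T$, let $\alpha$ be the newcomer's averaging weights and $\nu$ the uniform weights on the incumbents. Both are probability vectors, so $|(\alpha-\nu)^\top y|\le\max y-\min y$ for every $y$. Put $R=\lceil C\log(2n_T)/p\rceil$ and $\varepsilon=e^{-C(1+\ell)}$. Applying Proposition 4 repeatedly to vectors with entries in $[-1,1]$ gives

$$\|(\alpha-\nu)^\top P_{s,t}\|_1\le2(1-\varepsilon)^{\lfloor(t-s)/R\rfloor}.$$

Each stochastic gradient has second moment at most $2L\Delta+\sigma^2$. Minkowski's inequality yields

$$(\mathbb ED_t^2)^{1/2}\le\frac{2\eta R}\varepsilon\sqrt{2L\Delta+\sigma^2}.$$

Substituting into the second inequality of (5) and summing over arrivals completes the proof. □

## C PROOFS: COLD JOINS

We prove Proposition 6. Let $\bar g^t$ be the mean of the local gradients in round $t$. For $0\le t<T$ define

$$a_t=\|\bar g^t\|,\quad b_t=\|\nabla f^t(\bar\theta^t)\|,\quad e_t=\|\bar g^t-\nabla f^t(\bar\theta^t)\|,\quad\xi_t=\frac{D_{t+1}}{n_{t+1}}.$$

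Norms of these sequences are Euclidean, so $\mathcal M_T=\|b\|^2/T$.

*Step 1, a Hardy inequality for the displacements.* Newcomers add nothing to the sum of the models. Hence $n_t\bar\theta^{(t+1)-}=-\eta\sum_{s\le t}n_s\bar g^s$, and

$$\xi_t\le\eta\sum_{s\le t}\frac{n_s}{n_t(n_t+1)}\,a_s .$$

The kernel has row sums at most $\frac12$ and column sums at most $1$. Schur's test gives $\|\xi\|\le\eta\|a\|/\sqrt2$.

*Step 2, the gradient error.* Smoothness gives $e_t\le Ln_t^{-1}\sum_i\|\theta_i^t-\bar\theta^t\|$. The deviations $\theta_i^t-\bar\theta^t$ are a sum of contributions from past gradient steps and past arrivals. Each contribution has mean zero over the clients. It is padded with a zero at later arrivals and contracted by $1-p$ at each mixing.

The gradient steps contribute at most $\eta\sqrt{2L\Delta}/p$ to the mean deviation. The arrival in round $s$ contributes its displacement times the vector $\mathbf 1_{\rm new}-\mathbf 1/n_s$. Mixing does not increase $\ell_1$ norms, so after $r$ rounds that vector has $\ell_1$ norm at most

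$$\kappa_r=\min\{2,\sqrt{n_T}(1-p)^r\}.$$

Thus

$$e_t\le\frac{\eta L\sqrt{2L\Delta}}p+L\sum_{s=1}^t\kappa_{t-s}\,\xi_{s-1},\qquad\sum_{r\ge0}\kappa_r\le\frac{C\log(2n_T)}p .$$

Put $E=\eta L\sqrt{2L\Delta T}/p$. Young's convolution inequality, Step 1 and the step-size condition give $\|e\|\le E+\|a\|/100$. Since $\|a\|\le\|b\|+\|e\|$, we obtain $\|a\|\le1.02(\|b\|+E)$.

*Step 3, descent.* By smoothness and (A2),

$$f^{t+1}(\bar\theta^{t+1})\le f^t(\bar\theta^t)+\frac\Delta{n_{t+1}}-\eta b_t^2+\eta b_te_t+b_t\xi_t+L(\eta^2a_t^2+\xi_t^2).$$

Summing and applying Cauchy–Schwarz,

$$\|b\|^2\le\frac{\Delta(1+\log n_T)}\eta+\|b\|\Big(\|e\|+\frac{\|a\|}{\sqrt2}\Big)+2\eta L\|a\|^2 .$$

For $\eta L\le1/100$, Step 2 bounds the last two terms by $0.9\|b\|^2+CE^2$. Rearranging and dividing by $T$ gives the claim. □
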